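\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Pareto-Improving Data Sale: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradwohl and Tennenholtz study a covered Hotelling market in which one firm
knows every consumer's location and may sell some of these locations to an
uninformed rival. They identify the sale that maximizes total firm profits
among those that harm no consumer. We give a simpler proof, under the same
assumptions. In place of a case analysis, we bound what an unharmed consumer
can pay, and observe that their mechanism collects exactly this amount from
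everyone. The bound also yields their Pareto-improving opt-in equilibrium,
subject to a tie-breaking condition that is needed only when the benchmark is
not the highest-price no-sharing equilibrium.
\end{abstract}

\section{Introduction}

A firm that knows its customers better than its rival does can use that
knowledge, or it can sell it. A sale changes the offers made to the consumers
whose data is sold, and it may also change the price the rival posts for
everyone else. Can a sale benefit both firms without harming any consumer? And
which such sale is the most profitable?

\citet{GT23}, henceforth GT, answer both questions in a Hotelling model with a
general distribution of consumers. Their Proposition~3 exhibits an interval of
consumers whose data can be sold to the benefit of both firms, at no cost to
any consumer, and with the highest total profits subject to that constraint.
We regard this as their main theorem, as it is also the basis of their
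analysis of consumer opt-in. In this paper we give a simpler proof of it.

GT's proof of optimality works by elimination. It starts from a three-case
lemma on the effect of sharing one consumer's data at a fixed uniform price,
classifies the three ways in which a consumer can escape harm, and then
determines, region by region, which data an optimal mechanism can share.

Our proof does not ask what a competing mechanism shares. Let $p$ be the
uniform price of the uninformed firm, $A$, before the sale, and let $a$ be the
transportation cost a consumer saves by buying from $A$ rather than from the
informed firm, $B$. An unharmed consumer pays at most $p$ if she buys from
$A$, and at most $p-a$ if she buys from $B$. She also never pays $A$ more than
$a$, since $B$ would undercut. So she pays at most
\[
\max\bigl\{\min\{a,p\},\;p-a\bigr\},
\]
and under GT's mechanism every consumer pays precisely this. That is the whole
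proof of optimality. It applies at no extra cost to mechanisms that change the
uniform price, which a comparison at a fixed price does not reach. The same
notation reveals a price for the data, $p/2$ per consumer, at which the two
firms gain equally.

For completeness we also prove GT's results on consumer opt-in and on
firm-optimal sharing (their Propositions~4, 5 and~2). The first is a
consequence of the bound, under a tie-breaking condition that we make explicit
and show cannot simply be dropped. For the other two we only condense GT's
arguments.

\paragraph{Organization of the paper}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:prices}
derives equilibrium prices. Section~\ref{sec:pareto} proves the main theorem.
Section~\ref{sec:opt-in}, on opt-in, and Appendix~\ref{apx:firm}, on
firm-optimal sharing, are not needed for that proof.

\paragraph{Related literature}
The model, the mechanisms, and the results reproved here are due to GT. So is
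the comparison of $a$ with $p-a$ that locates an endpoint of the shared
interval, and our inequality~\eqref{eq:chain} merges their two arguments
against upward and downward price deviations. The conference version
\citep{GT23b} refers to the full paper for proofs. For uniformly distributed
consumers, the optimality result appeared earlier as Proposition~4 of
\citet{GT22}, with the same argument by elimination; that paper also considers
markets in which both firms hold data, and more general distributions. We know
of no proof by other authors.

The pricing game builds on \citet{Hotelling} and \citet{TV}, and
Lemma~\ref{lem:prices} below is standard in that literature. \citet{CCW} also
study a firm that shares data with a less informed rival, and find that
sharing softens competition at consumers' expense. Finally, the strategy of
proving a bound that holds for all information structures, and then attaining
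it, is familiar from information design, notably from \citet{BBM}. Our
contribution is the particular bound and the proof it gives.

\section{The Model}\label{sec:model}

Firm $A$ is located at $0$ and firm $B$ at $1$. Both have zero costs and set
nonnegative prices. Consumers' locations $\theta\in[0,1]$ follow a
distribution $F$ with a continuous, strictly positive density, and $\Pr$
denotes mass under $F$. Consumer $\theta$ gets utility $v-t\theta-x$ by buying
from $A$ at price $x$, utility $v-t(1-\theta)-y$ by buying from $B$ at price
$y$, and $0$ by not buying. The market is covered: $v>2t>0$.

Initially $B$ knows every location and $A$ knows none. A \emph{mechanism}
$(S,r)$ consists of a measurable set $S\subseteq[0,1]$ of \emph{shared}
consumers, whose locations $A$ learns, and a transfer $r$ from $A$ to $B$.
Play then proceeds as follows:
\begin{enumerate}
\item Firm $A$ posts a uniform price $q$, valid for consumers outside $S$.
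\item A consumer arrives. Firm $B$ offers her a personalized price, and if she
is in $S$ then $A$ simultaneously does so too.
\item She buys from at most one firm.
\end{enumerate}
We consider pure subgame perfect equilibria, with ties resolved as in GT. An
indifferent consumer favors buying, then a personalized offer, and then the
closer firm. A firm that cannot profit from a consumer whose location it knows
offers her price $0$.

Fix a no-sharing equilibrium as a benchmark. A mechanism, together with an
equilibrium, is \emph{individually rational (IR)} if neither firm earns less
than in the benchmark, transfer included. It \emph{harms} a consumer if her
utility is lower than in the benchmark. Total profits equal consumers' total
payments. They depend neither on $r$ nor on null sets of consumers, so a
profit-maximizing mechanism can be unique only up to these.

\section{Prices With and Without Data-Sharing}\label{sec:prices}

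We describe each consumer by
\[
a=t(1-2\theta)\in[-t,t].
\]
She strictly prefers $A$ at price $x$ to $B$ at price $y$ exactly when
$x-y<a$.

\begin{lemma}\label{lem:prices}
Fix a shared set $S$ and a uniform price $q$. In equilibrium:
\begin{enumerate}
\item A shared consumer pays $|a|$ to the closer firm.
\item An unshared consumer with $a>q$ pays $q$ to $A$.
\item An unshared consumer with $a\le q$ pays $\min\{q-a,\,v-t(1-\theta)\}$ to
$B$. This equals $q-a$ when $q\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $v>2t$, any price up to $t$ is better than not buying. The closer firm
wins a shared consumer by charging $|a|$, whatever its rival does, and a sale
at a higher price would be undercut. The prices $|a|$ and $0$ are mutual best
responses. Firm $B$ wins an unshared consumer exactly when its price is at
most $\min\{q-a,\,v-t(1-\theta)\}$. It charges this amount if $a\le q$, and
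loses her to $A$ otherwise. Lastly, $q\le t$ gives
$q-a\le 2t\theta<v-t(1-\theta)$.
\end{proof}

Firm $A$'s revenue from shared consumers does not depend on $q$. The
equilibrium uniform prices under $S$ are therefore the maximizers of
\[
R_S(q)=q\cdot\Pr[\,a>q,\ \theta\notin S\,].
\]
With no sharing, $R_\emptyset(q)=qF(\mu(q))$, where
$\mu(q)=\frac12-\frac{q}{2t}$. This function is continuous, and is positive
exactly on $(0,t)$, so its maximizers form a nonempty compact set
$P_A\subset(0,t)$. For $p\in P_A$, let $E(p)$ be the no-sharing equilibrium
with uniform price $p$. In $E(p)$ each consumer pays either $p$ to $A$ or
$p-a$ to $B$, and in both cases her utility is
\begin{equation}\label{eq:benchmark}
v-t\theta-p>0.
\end{equation}

\section{Pareto-Improving Data-Sharing}\label{sec:pareto}

Fix any $p\in P_A$, and take $E(p)$ as the benchmark. GT's mechanism shares
the interval
\[
T=\left[\mu(p),\ \frac14+\frac{\mu(p)}{2}\right]
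 =\{\theta:\ p/2\le a\le p\}.
\]
Let $M=(T,r)$, with $r=\frac p2\Pr[T]$. The following is GT's Proposition~3,
with the transfer and the case of equality made explicit.

\begin{proposition}\label{prop:main}
For every $p\in P_A$, relative to $E(p)$:
\begin{enumerate}
\item Under $M$, price $p$ is an equilibrium uniform price. At this price both
firms are strictly better off and no consumer is harmed.
\item Consider any mechanism $(S,r')$, with any equilibrium uniform price $q$,
that harms at most a null set of consumers. Its total profits are at most
those of $M$ with price $p$. They are strictly lower unless $q=p$ and $S=T$ up
to a null set.
\end{enumerate}
\end{proposition}

The idea is that $M$ is best for the firms at every location separately, so
gains from some consumers never have to be weighed against losses from others.

\begin{proof}
1. Whenever $\Pr[a>p,\ \theta\in S]=0$, and in particular for $S=T$,
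\begin{equation}\label{eq:chain}
R_S(q)\le R_\emptyset(q)\le R_\emptyset(p)=R_S(p)\qquad\text{for all }q.
\end{equation}
So $p$ remains an equilibrium price, and only consumers in $T$ are affected.
Each now pays $a$ to $A$ instead of $p-a$ to $B$, and is unharmed because
$a\le p$. After the transfer of $p/2$, each firm gains $a-p/2$ from her, which
is positive in the interior of $T$.

\medskip\noindent
2. By~\eqref{eq:benchmark}, an unharmed consumer pays either at most $p$ to
$A$ or at most $p-a$ to $B$. She never pays $A$ more than $a$, since $B$ would
undercut. Hence she pays at most
\begin{equation}\label{eq:bound}
c(a)=\max\bigl\{\min\{a,p\},\;p-a\bigr\}=
\begin{cases}
p & \text{if } a>p,\\
a & \text{if } p/2\le a\le p,\\
p-a & \text{if } a<p/2.
\end{cases}
\end{equation}
This is exactly what she pays under $M$. Integrating proves that $M$ is
optimal.

If total profits are equal, then almost every consumer pays $c(a)$; we ignore
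null sets from here on. Shared consumers pay $|a|$, which equals $c(a)$ only
on $T$, so $S\subseteq T$. The positive mass of consumers with $a>p$ are thus
unshared, and pay $p$ to $A$, so $q=p$. An unshared consumer in the interior
of $T$ would then pay $p-a<c(a)$, so $S=T$.
\end{proof}

\begin{example}
For uniform $F$ we have $P_A=\{t/2\}$, $T=[1/4,3/8]$, and $r=t/32$. Each firm
gains $\int_T(a-t/4)\,d\theta=t/64$, and consumers together gain
$\int_T(t/2-a)\,d\theta=t/64$.
\end{example}

\section{Consumer Opt-In}\label{sec:opt-in}

We now apply Proposition~\ref{prop:main} to a market in which data may be sold
only with the consumer's consent. We keep $p$, $T$, and $M=(T,r)$ as above.

\subsection{The Extended Model}

Consumers first decide, simultaneously, whether to opt in. If the set $C$ opts
in, then a mechanism is \emph{feasible} when its shared set lies in $C$. GT
use the following solution concept, adapted from \citet{GLR}.

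\begin{definition}\label{def:tfne}
A \emph{threat-free Nash equilibrium (TFNE)} consists of a set
$C^*\subseteq[0,1]$ and, for each $C\subseteq[0,1]$, a feasible mechanism
$m(C)$ with an equilibrium uniform price $q(C)$, such that:
\begin{enumerate}
\item At $C^*$, no consumer gains by reversing her own decision.
\item If $C$ differs from $C^*$ in at most one consumer, then $m(C)$ with
price $q(C)$ is IR and maximizes total profits among the feasible mechanisms
with their equilibrium uniform prices.
\end{enumerate}
\end{definition}

A mechanism may have several equilibrium prices, so the second condition can
be read in two ways. Under \emph{free selection}, all of them enter the
comparison. Under \emph{status-quo selection}, firm $A$ keeps price $p$
whenever $p$ remains optimal for it. The latter extends GT's assumption that
firms play $E(p)$ absent sharing, and is implicit in their proof of their
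Proposition~4, which compares mechanisms at price $p$.

\subsection{Pareto-Improving Equilibrium}

If only the consumers in $T$ opt in, then the firms are confined to mechanisms
that harm no one, and we already know that $M$ is the best of these.

\begin{proposition}\label{prop:opt-in}
Suppose that $p=\max P_A$, or that $p\in P_A$ is arbitrary and selection is
status-quo. Then there is a TFNE with $m(C^*)=M$ and $q(C^*)=p$.
\end{proposition}

\begin{proof}
Let $C^*=T$ and $q(\cdot)\equiv p$. Let $m(C)=(C\cap T,r)$ if $C$ differs from
$T$ in at most one consumer, and $m(C)=(\emptyset,0)$ otherwise.
By~\eqref{eq:chain}, $p$ is always an equilibrium price. A consumer in $T$ who
opts out falls back to utility~\eqref{eq:benchmark}, and a consumer outside
$T$ who opts in changes nothing. Neither gains.

Now let $C$ differ from $T$ in at most one consumer. Then $m(C)$ gives each
firm the same profit as $M$, and so is IR. Take any feasible $S$, with an
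equilibrium price $q$ that enters the comparison. By~\eqref{eq:chain}, $p$
maximizes $R_S$ and $q\in P_A$, so either hypothesis gives $q\le p$. Unshared
consumers can buy from $A$ at $q\le p$, and shared consumers in $T$ do so at
$a\le p$. Thus at most one consumer is harmed, and by
Proposition~\ref{prop:main} total profits are at most those of $M$.
\end{proof}

\begin{remark}
The hypothesis cannot be dropped. Suppose that $p<\bar p=\max P_A$ and that
selection is free. Equality throughout~\eqref{eq:chain} shows that the
equilibrium prices under $T$ are the $q\in P_A$ with $q\ge p$. Sharing $T$ at
price $p$ is less profitable than sharing it at price $\bar p$, where $A$
earns the same and $B$ earns more. Sharing $T$ at a price $q>p$ is improved by
withholding the consumers with $a<q/2$, who then pay $q-a>a$, while $q$
remains an equilibrium price. So no TFNE has $m(C^*)$ sharing $T$.
\end{remark}

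\subsection{Consumer-Optimal Equilibrium}

GT's Proposition~5 says that no other equilibrium is better for consumers as a
group, unless it harms one of them.

\begin{proposition}\label{prop:consumer}
Under either selection rule, if the outcome of a TFNE harms no consumer
relative to $E(p)$, then its total consumer welfare is at most that of $M$
with price $p$.
\end{proposition}

\begin{proof}
Let the outcome have shared set $S$ and uniform price $q$. Consumers with
$a>p$ are unharmed, so they are unshared and $q\le p$. By~\eqref{eq:chain},
$p$ is an equilibrium price under $S$ and under its measurable subsets.

If $q<p$, then $R_S(q)=R_S(p)>0$ implies that a positive mass of unshared
consumers have $q<a<p$. Moving to price $p$ would give $B$ positive revenue
from them, without lowering its other revenue or $A$'s profit. This
contradicts profit maximization, so $q=p$. Withholding the shared consumers
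with $a<p/2$ would raise their payments from $|a|$ to $p-a$, so
$S\subseteq T$ up to a null set. Almost every consumer therefore gets either
her utility under $M$ or her weakly lower utility under $E(p)$.
\end{proof}

\section{Conclusion}

In GT's model, two constraints limit what a consumer can be charged: she must
not be harmed, and the informed firm must not wish to undercut. Their
Pareto-improving mechanism charges each consumer the most that these
constraints allow. This explains both why it is optimal and why it depends on
the distribution of consumers only through the benchmark price and the total
transfer.

\appendix
\section{Firm-Optimal Data-Sharing}\label{apx:firm}

When consumers may be harmed and $v$ is large, the firms do best by sharing
$H=[0,1/2]$. This is GT's Proposition~2, and we follow their argument.

\begin{proposition}\label{prop:firm}
Suppose that $v>\frac{5t}{2(1-F(1/2))}$. Then $v-t/2$ is an equilibrium
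uniform price under $(H,0)$. With this price the mechanism maximizes total
profits over all mechanisms and equilibria, and is IR relative to every
$E(p)$. Every maximizing mechanism shares $H$, up to a null set.
\end{proposition}

\begin{proof}
Since $R_H\equiv0$, every uniform price is an equilibrium price. At $v-t/2$,
Lemma~\ref{lem:prices} shows that each consumer in $H$ pays $a$ to $A$, and
that each other consumer pays her full value $v-t(1-\theta)$ to $B$. So $B$
earns at least $(v-t/2)(1-F(1/2))>2t$.

Take any shared set $S$ with an equilibrium price $q$. If $q\le t$, then no
consumer pays more than $2t$, so total profits are strictly lower. If $q>t$,
then $\max R_S=R_S(q)=0$, which forces $S$ to contain almost all of $H$.
Consumers in $S\cap H$ pay $a$, as before. Those outside $H$ pay at most their
full value, and strictly less if shared, since $|a|\le t<v-t$. This proves
optimality and uniqueness.

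Finally, in $E(p)$ firm $B$ earns at most $2t$, and firm $A$ collects only
$p<a$ from each of its customers, all of whom lie in $H$. So the mechanism is
IR.
\end{proof}

\end{document}
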